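\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\cZ{\mathcal{Z}}
\def\risk{\mathcal{R}}
\def\gen{\mathsf{gen}}
\def\dist{\mathsf{dist}}
\def\saw{\mathsf{saw}}
\def\gate{\mathsf{gate}}
\def\one{\mathbf{1}}

\title{The generalization error of finite-dimensional coding schemes\\ with ReLU reconstruction maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Raginsky bounded the generalization error of coding schemes with neural net reconstruction maps in terms of the number $W$ of parameters and the product $D$ of the layerwise norms. We determine how far this bound can be improved for ReLU nets. For latent dimension $k$, width $w$, depth $\ell\ge 3$ and $n$ samples, under mild conditions on these sizes and on $D$, the worst-case error is within absolute constants of $\min\{1,\sqrt{N/n}\}$, where
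\[
N= W\min\{\log D,\ k\ell\log(2w/k)\}.
\]
The formula covers both fully connected and convolutional nets. The factor $\log D$ is thus necessary up to a threshold and can be dropped beyond it. Up to logarithms, the threshold is $k$ times its counterpart in supervised learning. In particular, uniform convergence can require order $W^{3/2}$ samples for a fully connected net of depth three, and order $k$ samples for a convolutional net with a constant number of parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

An analog scheme for \textit{lossy compression} describes a vector in $\Reals^d$ by a latent vector in $\Reals^k$, from which a reconstruction map produces an approximation of the original. Once that map is fixed, the best encoder searches the latent space for the closest reconstruction. Vector quantization, principal component analysis and generative latent optimization \cite{glo} all have this form. When the map is fitted to training data, one needs to know how many samples make the empirical reconstruction error a reliable estimate of the true one. Because of the search, the loss at a single data point depends on the entire range of the map.

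Maurer and Pontil \cite{mp} studied this question for linear maps, and Lee and Raginsky \cite{lr} extended their framework to neural nets. For a fully connected or convolutional net with $\ell$ layers and $W$ parameters, Theorems 4.2 and 4.3 of \cite{lr} bound the generalization error by a quantity of order
\begin{align}\label{eq:lr}
\sqrt{\frac{W\log(\ell\sqrt n\,D)}{n}},
\end{align}
where $D$ is the radius of the latent space times the product of the layerwise norms. In supervised learning with ReLU nets of width $w$, the logarithm can be replaced by $\ell\log(w\ell)$ however large the weights are \cite{bhlm}. We show that this fails for coding schemes. Apart from the $\sqrt n$ inside the logarithm, \eqref{eq:lr} is sharp from polynomially large $D$ until $\log D$ reaches $k\ell\log(2w/k)$. We also prove a norm-free upper bound, which shows that the error stops growing at that point.

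Section~\ref{sec:framework} describes the model. Section~\ref{sec:learn} states the main theorem and the two bounds behind it, and relates them to earlier work. Section~\ref{sec:nets} works out the consequences for fully connected and convolutional nets. The proofs are in Appendix~\ref{sec:proof}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $[n]=\{1,\ldots,n\}$, and $\sigma(x)=\max\{x,0\}$, applied entrywise. The constants $c,C,C_0>0$, and those implicit in $\cO(\cdot)$, $\lesssim$ and $\asymp$, are absolute. Logarithms are natural unless a base is shown.

\section{Coding schemes with ReLU reconstruction maps}\label{sec:framework}

Let the data space $\cZ$ and the codebook $\cH$ be the closed unit balls of $\Reals^d$ and $\Reals^k$. For a continuous map $f:\cH\to\cZ$ and a distribution $P$ on $\cZ$, put
\[
e_f(z):=\min_{h\in\cH}\|z-f(h)\|^2,\qquad \risk(P,f):=\E_P[e_f(Z)].
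\]
If $P_n$ is the empirical distribution of $n$ independent draws from $P$, the \textit{generalization error} of a class $\cF$ is
\[
\gen(P,\cF):=\sup_{f\in\cF}|\risk(P,f)-\risk(P_n,f)|.
\]

We treat the two architectures together. A signal with \textit{length} $m$ and $v$ \textit{channels} is a sequence $\xi_1,\ldots,\xi_m\in\Reals^v$. A layer acts on it by
\[
(A\xi)_i=A^{-}\xi_{i-1}+A^{0}\xi_i+A^{+}\xi_{i+1},\qquad \xi_0=\xi_{m+1}=0,
\]
where $A^-,A^0,A^+$ are matrices. For $m\ge2$ this is a convolution with filter width three, stride one and zero padding. For $m=1$ only $A^0$ is present, and the layer is fully connected.

We use $v_0$ input channels, $v$ channels in each hidden layer, and $v_\ell$ output channels. The latent dimension, width and data dimension are then
\[
k=mv_0,\qquad w=mv,\qquad d=mv_\ell .
\]
Let $W$ be the number of free parameters. If $\ell\ge3$ and $v_0,v_\ell\le v$, then $\ell v^2/3\le W\le 3\ell v^2$. With $\pi_\cZ(y)=y/\max\{1,\|y\|\}$, define for $D\in[1,\infty]$
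\begin{align}\label{eq:class}
g(h;A_{1:\ell}):=A_\ell\,\sigma(A_{\ell-1}\cdots\sigma(A_1h)),\qquad
\cF(D):=\big\{\pi_\cZ\circ g(\cdot\,;A_{1:\ell}):\ \max_j\|A_j\|\le D^{1/\ell}\big\}.
\end{align}
These are the maps of \cite[Section 4]{lr} with ReLU hidden activations and the identity as the last activation. As in that paper, there are no biases.

\begin{remark}\label{rem:scale}
By positive homogeneity, a codebook of radius $R$ with constraints $\|A_j\|\le M_j$ gives the same functions $e_f$ as \eqref{eq:class} with $D=R\prod_jM_j$. A large $D$ can therefore also be read as a large latent space with nonexpansive layers.
\end{remark}

\section{Learning coding schemes}\label{sec:learn}

Define
\[
\Psi:=k\ell\log(2w/k).
\]
For a sufficiently large absolute constant $C_0$, our conditions on the architecture are
\begin{align}\label{eq:ass}
\ell\ge3,\qquad 10\le v_0\le v,\qquad C_0\log(v\ell)\le v_\ell\le v,\qquad (w\ell)^{C_0}\le D\le\infty .
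\end{align}

\begin{theorem}[exact rate]\label{thm:main}
Suppose that \eqref{eq:ass} holds and $\ell\le(2w/k)^k$. Then, for every $n\ge1$,
\[
\sup_P\ \E\,\gen(P,\cF(D))\ \asymp\ \min\left\{1,\ \sqrt{\frac{W\min\{\log D,\Psi\}}{n}}\right\}.
\]
\end{theorem}

\begin{remark}
The condition on the depth holds whenever $\ell\le2^k$. Without it, the lower bound is unchanged, and the upper bound holds with $\Psi+\ell\log\ell$ in place of $\Psi$. High-probability versions follow from McDiarmid's inequality.
\end{remark}

The closest results for neural nets concern the function computed by the net. Bartlett, Harvey, Liaw and Mehrabian \cite{bhlm} bounded its pseudo-dimension by $\cO(W\ell\log(w\ell))$ and constructed nets attaining order $W\ell\log(W/\ell)$. Ou and B\"olcskei \cite{ob} found the metric entropy of ReLU nets with bounded weights, and Long and Sedghi \cite{ls} gave parameter-counting bounds for convolutional predictors. These results do not determine the complexity of the losses $e_f$. Quantities similar to $\Psi$ count the linear regions of a net, on a logarithmic scale \cite{mpcb}, and the measurements needed for compressed sensing with one \emph{fixed} generator \cite{bora,liu}.

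A second line of work treats losses defined by an inner optimization or a quantifier. It goes back to Goldberg and Jerrum \cite{gj} and includes recent bounds for hyperparameter tuning \cite{lnn,nn} and strategic classification \cite{fmnrs}. We compare with it below.

\subsection{A lower bound from the search over the latent space}

The lower bound comes from embedding binary classification in the coding problem.

\begin{theorem}[shattering]\label{thm:lower}
Under \eqref{eq:ass}, there are an integer $N\ge cW\min\{\log D,\Psi\}$, points $z_{\alpha,s}\in\cZ$ for $\alpha\in[N]$ and $s\in\{0,1\}$, and maps $f_\tau\in\cF(D)$ for $\tau\in\{0,1\}^N$, such that
\begin{align}\label{eq:exact}
e_{f_\tau}(z_{\alpha,s})=\frac12+\frac{24}{169}\,\one\{s\ne\tau_\alpha\}.
\end{align}
Moreover, the weights of the maps $f_\tau$ form a product $\cA_1\times\cdots\times\cA_\ell$ of layerwise parameter sets.
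\end{theorem}

The gap in \eqref{eq:exact} is an absolute constant. This is needed, since shattering at an arbitrarily small scale would give no useful lower bound on the generalization error. The product structure makes $\cF':=\{f_\tau\}$ one of the classes covered by \cite{lr}, and on this class the lower bound applies to every learning rule.

\begin{proposition}\label{prop:minimax}
For any rule that selects $\widehat f\in\cF'$ from $n$ samples, there is a distribution $P$ with
\[
\E\,\risk(P,\widehat f)-\min_{f\in\cF'}\risk(P,f)\ge c\min\{1,\sqrt{N/n}\}.
\]
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} concerns the full class $\cF(D)$, while Proposition~\ref{prop:minimax} concerns a subclass. We do not determine the minimax excess risk of the full class. It can be zero: if $k=d$ and $w\ge2k$, the class contains the identity.
\end{remark}

The construction stores a table of about $W$ integers with $B$ bits each, as in the bit extraction method \cite{bmm,bhlm}. A feedforward net can read the last bit of such an integer only if $B=\cO(\ell\log(W/\ell))$ \cite{bhlm}. In a coding scheme, the encoder can supply the integer already split into about $k$ digits, and the net only has to check that each digit is an integer. These checks run in parallel, and each handles about $\ell\log(2w/k)$ bits.

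The idea of letting an inner minimization supply the digits of a parameter appears in Le, Nguyen and Nguyen \cite{lnn}, who used it to bound from below the pseudo-dimension of a specially designed polynomial objective. Our integrality test is the sawtooth of \cite{mpcb,telgarsky}, and the table is a memorization net of the kind studied in \cite{ysj}. The additional work here is to realize the scheme as the Euclidean distance to the range of a prescribed bias-free architecture, with a constant gap and with the optimal product of norms.

\subsection{A generalization bound without norm constraints}

The \textit{pseudo-dimension} of $\{e_f\}$ is the largest $n$ for which there are points $z_1,\ldots,z_n$ and thresholds $\rho_1,\ldots,\rho_n$ such that every subset of $[n]$ equals $\{i:e_f(z_i)\le\rho_i\}$ for some $f$. The next result allows any linear pattern of weight sharing.

\begin{theorem}[arbitrary weights]\label{thm:upper}
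Consider the maps $f=\pi_\cZ\circ g(\cdot\,;A_{1:\ell})$, where $\ell\ge2$, the hidden layers have width at most $w$, $k\le w$, and the entries of $A_1,\ldots,A_\ell$ are fixed linear functions of a parameter $\theta\in\Reals^W$. The pseudo-dimension of the resulting class $\{e_f\}$ is at most
\[
CW\,(\Psi+\ell\log\ell+\log W).
\]
\end{theorem}

General bounds based on eliminating the latent variables \cite{gj,lnn,nn} involve the logarithm of the total number of polynomials that describe the loss as a function of $(\theta,h)$. For a fully connected net of depth at least three, this number is exponential in $w$. The resulting cost per parameter grows at least linearly in the width, whereas $\Psi$ grows logarithmically.

Our proof charges only for those groups of at most $W$ activation patterns that occur \emph{under a common parameter}. Such groups can be counted one layer at a time.

\section{Consequences for deep neural nets}\label{sec:nets}

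Let $n(\eps)$ be the smallest $n$ with $\sup_P\E\,\gen(P,\cF(D))\le\eps$, where $\eps$ is below a small absolute constant. The hypotheses of Theorem~\ref{thm:main} are in force in this section.

\subsection{Fully connected neural nets}

For $m=1$ we obtain
\[
n(\eps)\asymp\frac{w^2\ell}{\eps^2}\min\{\log D,\ k\ell\log(2w/k)\}.
\]
So, in the worst case, the bound \eqref{eq:lr} admits exactly two improvements beyond constants: the $\sqrt n$ can be deleted, and the logarithm can be capped at $\Psi$.

For example, let $\ell=3$, let $k$ and $d$ be proportional to $w$, and let $\log D\gtrsim w$. Then $n(\eps)\asymp W^{3/2}/\eps^2$, although the same net used as a predictor has pseudo-dimension $\cO(W\log W)$. Lee and Raginsky observed that the minimum over $h$ obstructs most of the usual arguments from supervised learning. The example shows that it also changes the answer.

\subsection{Convolutional neural nets}

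Let $\ell=3$, fix the numbers of channels at large enough constants, and let $m$ grow. Then $W=\cO(1)$ and $k\asymp m$, and
\[
n(\eps)\asymp\frac{\min\{\log D,\ k\}}{\eps^2}.
\]
For prediction with this architecture, the argument of \cite{bhlm} gives pseudo-dimension $\cO(\log k)$, so the separation is exponential. The reason is that constraints between neighboring latent coordinates can carry a computation along the whole signal. In this respect a shallow convolutional decoder behaves like a recurrent net, whose VC dimension is known to grow with the input length \cite{ks}.

\begin{remark}
Theorem 4.3 of \cite{lr} measures a convolutional layer by $\|A\|_{1,2}$, the Euclidean norm of the vector of $\ell_1$ norms of its filters. For $m\ge2$ we have $\|A\|\le\|A\|_{1,2}\le3v\|A\|$. The class defined with that norm thus lies between $\cF(D/(3v)^\ell)$ and $\cF(D)$, and Theorem~\ref{thm:main} holds for it once $D\ge(3v)^{2\ell}(w\ell)^{2C_0}$.
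\end{remark}

\appendix
\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The net will have two groups of outputs. The first, $G$, reads one bit of a table when the latent vector lies on a finite grid. The second, $V$, is a penalty that makes it useless for the encoder to leave the cone over that grid.

\paragraph{Step 1: parameters.}
Let $L=\ell-1$ and $p=\lfloor c_0v\rfloor$, where $c_0\le 1$ is a small absolute constant chosen in Step 6. The constants in $\cO(\cdot)$ below do not depend on $c_0$, $C_0$ or $\tau$. For $C_0$ large we have $p\ge4$. Put
\[
\nu^*=\lfloor\min\{(v_0-7)/3,\ p/4\}\rfloor\ge1,\qquad \beta^*=\lfloor\log_2(p/\nu^*)\rfloor\ge2 .
\]
For integers $m_0\in[m]$, $\nu\in[\nu^*]$, $r\in[L]$ and $2\le\beta\le\beta^*$, define
\[
q=2^\beta,\qquad Q=q^r/2,\qquad B_0=\nu(\beta r-1),\qquad S=Q^\nu=2^{B_0},\qquad B=m_0B_0,\qquad \Lambda=2^Bw\ell .
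\]
Then $\nu q\le p$, $B_0\le pL$ and $\beta r\le2B$.

The smallest possible $B$ is $1$. The largest is $B^*=m\nu^*(\beta^*L-1)\gtrsim\Psi$, because $\nu^*\gtrsim v_0$ and $\beta^*\gtrsim\log(2v/v_0)$. Raising one of the four integers by one multiplies $B$ by at most $3$. Hence
\begin{align}\label{eq:choice}
\text{for every }x\in[1,B^*]\text{ some choice gives }x/3\le B\le x .
\end{align}

An \textit{address} is a tuple $\alpha=(a,b,i,j)\in[p]\times[pL]\times[m]\times[B_0]$. Identify the $N=p^2LB$ addresses having $i\le m_0$ with $[N]$. Extend $\tau\in\{0,1\}^N$ by zero to the other addresses, and define the table
\[
T(a,b)=\sum_{i\le m_0}\sum_{j\le B_0}\tau_{(a,b,i,j)}\,S^{i}2^{-j}\ \in\{0,\ldots,2^B-1\},
\]
with $T(a,b)=0$ if $a=0$ or $b=0$. Finally, let $\kappa(0)=0$, and let $\kappa(1),\ldots,\kappa(pL)\in\Reals^\delta$ be unit vectors with pairwise inner products at most $1/2$. By Hoeffding's inequality, normalized random sign vectors achieve this with $\delta=\cO(\log(v\ell))$.

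\paragraph{Step 2: reading a bit on a grid.}
We use $7+3\nu\le v_0$ latent channels and ignore the others. At position $i$ they hold variables $t_i,a_i,b_i,j_i,s_i,\mu_i,y_i$ and three groups of $\nu$ \textit{digits}. A group $x_0,\ldots,x_{\nu-1}$ defines the linear form $\sum_eQ^ex_e$. Call the three forms $X_i,X_i',X_i''$.

Let $\Gamma$ be the finite set of integer latent vectors such that, for all $i$, the digits lie in $[0,Q-1]$ and
\begin{gather*}
t_i=1,\quad 0\le a_i\le p,\quad 0\le b_i\le pL,\quad 0\le j_i\le B_0,\quad s_i,\mu_i\in\{0,1\},\quad 0\le y_i\le2^B,\\
y_i=X_i+Sy_{i+1}.
\end{gather*}
All variables at positions $0$ and $m+1$ are zero. On $\Gamma$, the forms $X_i,X_i',X_i''$ take values in $\{0,\ldots,S-1\}$, and $\iota_i:=t_i-t_{i-1}$ equals $\one\{i=1\}$. Write $\chi(x)=\min\{x,1\}$, and define on $\Gamma$
\begin{align*}
U_i&=\big(\kappa(a_i),\ \kappa(b_i),\ \kappa(j_i),\ s_i-\tfrac12\chi(j_i)\big),\\
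E_i&=\big(\chi(a_i)-\iota_i,\quad \chi(b_i)-\iota_i,\quad \iota_iy_i-T(a_i,b_i),\\
&\qquad \sigma(\iota_i-\mu_i),\quad \mu_i-\mu_{i+1}-\chi(j_i),\quad 2^{j_i}X_i-S(2X_i'+s_i)-X_i''\big).
\end{align*}
Let $U$ and $E$ collect these vectors over all positions, and put $G=(U,2\sqrt m\,E)$.

Call $\gamma\in\Gamma$ \textit{accepted} if $E(\gamma)=0$. The six conditions then say the following.
\begin{itemize}
\item By the first two, $(a_1,b_1)=(a,b)\in[p]\times[pL]$, and $a_i=b_i=0$ for $i>1$.
\item By the third, $T(a,b)=y_1=\sum_iS^{i-1}X_i$, so the $X_i$ are the base-$S$ digits of $T(a,b)$.
\item By the fourth and fifth, $\sum_i\chi(j_i)=\mu_1=1$. So exactly one position $i$ has $j:=j_i\ge1$.
\item By the sixth, $s_i=\lfloor2^jX_i/S\rfloor\bmod2=\tau_{(a,b,i,j)}$ at that position, and $s_{i'}=0$ elsewhere.
\end{itemize}
Conversely, every address $(a,b,i,j)$ arises from an accepted point. Take $y_{i'}=\lfloor T(a,b)/S^{i'-1}\rfloor$ and $\mu_{i'}=\one\{i'\le i\}$, and solve the sixth condition by division with remainder.

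For $\alpha=(a,b,i,j)$ and $s\in\{0,1\}$, let $u_{\alpha,s}$ be the vector in the output space of $G$ that has $\kappa(a),\kappa(b)$ in the first two blocks of $U_1$, has $\kappa(j),s-\frac12$ in the last two blocks of $U_i$, and is otherwise zero. The values of $G$ at accepted points are exactly the vectors $u_{\alpha,\tau_\alpha}$. Also,
\[
\|u_{\alpha,s}\|^2=\tfrac{13}4,\qquad \langle u_{\alpha,0},u_{\alpha,1}\rangle=\tfrac{11}4,\qquad \langle u_{\alpha,s},u_{\alpha',s'}\rangle\le\tfrac{11}4\quad(\alpha\ne\alpha').
\]
At a point $\gamma\in\Gamma$ that is not accepted, $E$ is a nonzero integer vector and $\|U\|\le2\sqrt m$. The cosine of the angle between $G(\gamma)$ and any $u_{\alpha,s}$ is then at most $1/\sqrt2<11/13$. With $\widehat u_{\alpha,s}=u_{\alpha,s}/\|u_{\alpha,s}\|$, we conclude that
\begin{align}\label{eq:rays}
\dist^2\big(\widehat u_{\alpha,s},\ \Reals_+G(\Gamma)\big)=\Big(1-\frac{11^2}{13^2}\Big)\one\{s\ne\tau_\alpha\}=\frac{48}{169}\,\one\{s\ne\tau_\alpha\},
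\end{align}
and that the distance is attained on the ray through $u_{\alpha,\tau_\alpha}$.

\paragraph{Step 3: nets for $G$ and for a penalty.}
The function
\[
\saw(x)=\sigma(qx)+2\sum_{e=1}^{q-1}(-1)^e\sigma(qx-e)+\sigma(qx-q)
\]
equals $\dist(qx,2\mathbb Z)$ on $[0,1]$ and vanishes elsewhere. Its $r$th iterate therefore satisfies $\saw^{r}(x/Q)=2\,\dist(x,\mathbb Z)$ on $[0,Q]$. It follows that
\[
\psi(x):=\saw^{r}(x/Q)+\sigma(-x)+\sigma(x-Q+1)
\]
vanishes on $\{0,\ldots,Q-1\}$ and is everywhere at least the distance to this set.

For real latent vectors with $t\equiv1$, let $V_i'$ be the sum of the following terms:
\begin{itemize}
\item the distances of $a_i,b_i,j_i,s_i,\mu_i$ to their sets of permitted integer values;
\item $\psi(x)$ for each of the $3\nu$ digits $x$ at position $i$;
\item $\dist(y_i,\{0\}\cup[1,2^B])$ and $|y_i-X_i-Sy_{i+1}|$.
\end{itemize}

We now build bias-free nets that agree with $G$ on $\Gamma$ and with $V'$ on $\{t\equiv1\}$. Constants are implemented as multiples of $t_i$ or of $\sigma(t_i)$. Each term $\saw^r(x/Q)$ is computed by a chain of $r$ hidden layers with $q+2$ units each, one of which carries $\sigma(t_i)$. Its matrices have norm $q^{\cO(1)}$.

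Everything else needs two hidden layers, and only the first looks at neighboring positions. The first layer holds the positive and negative parts of the variables at positions $i-1,i,i+1$, and the units $\sigma(a_i-et_i)$ for $0\le e<p$. These are $\cO(p)$ units. For each fixed $b$, linear interpolation expresses $T(a_i,b)$ on $\Gamma$ as a combination of them with coefficients $\cO(2^B)$.

The second layer computes the required piecewise linear functions of single linear forms, including the linear interpolants of $\kappa$. This takes $\cO(pL)$ units. It also computes the three remaining terms of $E_i$, using
\[
\gate(x,y):=\sigma(y+4^Bx)-\sigma(4^Bx)=y\,\one\{x\ge0\}\qquad(x\in\mathbb Z,\ 0\le y\le4^B).
\]
Indeed, on $\Gamma$,
\begin{gather*}
\iota_iy_i=\gate(\iota_i-1,y_i),\qquad 2^{j_i}X_i=X_i+\sum_{e=1}^{B_0}\gate(j_i-e,2^{e-1}X_i),\\
T(a_i,b_i)=\sum_{b=1}^{pL}\big[\gate(b_i-b,T(a_i,b))-\gate(b_i-b-1,T(a_i,b))\big].
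\end{gather*}
This takes another $\cO(pL)$ units. All weights have size at most $\Lambda^{\cO(1)}$.

From now on, $G$ and $V'$ denote the functions computed by these nets on the whole latent space. They are positively homogeneous. Since $q^r\le4^B$, they are also $\Lambda^{\cO(1)}$-Lipschitz.

\paragraph{Step 4: the penalty controls the distance to the cone.}
Let $\cK=\Reals_+\Gamma$ and $V_i''=\sigma(t_{i-1}-t_i)+\sigma(t_{i+1}-t_i)$.

\begin{lemma}\label{lem:penalty}
There are $K,K'\le\Lambda^{\cO(1)}$ such that $V=K(V'+K'V'')$ vanishes on $\cK$ and satisfies $m^{-1/2}\sum_iV_i(h)\ge\dist(h,\cK)$ for every $h$.
\end{lemma}

\begin{proof}
Both $V'$ and $V''$ vanish on $\Gamma$, and hence on $\cK$. Suppose first that $t\equiv1$, and put $\eta=\sum_iV_i'(h)$. We claim that
\begin{align}\label{eq:errbound}
\dist(h,\Gamma)\le K_0\,\eta
\end{align}
for some $1\le K_0\le\Lambda^{\cO(1)}$ independent of $h$. Each coordinate of $h$ is within $\eta$ of its permitted interval, so $\dist(h,\Gamma)\le\Lambda^{\cO(1)}(1+\eta)$. It thus suffices to treat $\eta\le\Lambda^{-C}$ for a large $C$.

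Round all variables except the $y_i$ to permitted values, moving each by at most $\eta$. This changes $X_i$ by at most $(S-1)\eta$, to an integer $\bar X_i\ge0$. Therefore
\begin{align}\label{eq:horner}
|y_i-\bar X_i-Sy_{i+1}|\le S\eta .
\end{align}
In particular, $y_{i+1}\le y_i/S+\eta$, and by induction $y_i\le2^BS^{1-i}+2\eta$. For $i\ge m_0+2$ this gives $y_i\le\frac12+2\eta$. As $y_i$ is within $\eta$ of $\{0\}\cup[1,2^B]$, it follows that $|y_i|\le\eta$ for all $i\ge\min\{m_0+2,m+1\}$.

Next, \eqref{eq:horner} gives $\dist(y_i,\mathbb Z)\le S\,\dist(y_{i+1},\mathbb Z)+S\eta$. Applying this at most $m_0+1$ times, we get
\[
\dist(y_i,\mathbb Z)\le(2S)^{m_0+1}\eta\le2^{4B}\eta\qquad\text{for all }i.
\]
Let $\bar y_i\in[0,2^B]$ be the integer nearest to $y_i$. By \eqref{eq:horner}, the integer $\bar y_i-\bar X_i-S\bar y_{i+1}$ has absolute value less than one, so it is zero. The rounded vector lies in $\Gamma$, which proves \eqref{eq:errbound}.

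By homogeneity and continuity, $\dist(\bar h,\cK)\le K_0\sum_iV_i'(\bar h)$ whenever the $t$-channel of $\bar h$ is a nonnegative constant. For general $h$, obtain $\bar h$ by replacing every $t_i$ with $\sigma(t_1)$. Then
\[
\sum_iV_i''(h)=\sigma(-t_1)+\sigma(-t_m)+\sum_{i<m}|t_{i+1}-t_i|\ \ge\ \frac{\|h-\bar h\|}{\sqrt m}.
\]
Choose $K'$ so that $K'/\sqrt m$ exceeds the Lipschitz constant of $\sum_iV_i'$ by one. This gives
\[
\sum_i(V_i'+K'V_i'')(h)\ \ge\ \sum_iV_i'(\bar h)+\|h-\bar h\|\ \ge\ \frac{\dist(h,\cK)}{K_0}.
\]
Take $K=\sqrt m\,K_0$.
\end{proof}

\paragraph{Step 5: the reconstruction errors.}
Choose $K_1,K_2\le\Lambda^{\cO(1)}$, independent of $\tau$, such that $K_1\ge\max_{\gamma\in\Gamma}\|\gamma\|$ and $G$ is $K_2$-Lipschitz. Define
\[
g_\tau=K_1\,(G,K_2V),\qquad f_\tau=\pi_\cZ\circ g_\tau,\qquad z_{\alpha,s}=\frac1{\sqrt2}\Big(\widehat u_{\alpha,s},\ -\frac{(1,\ldots,1)}{\sqrt m}\Big)\in\cZ .
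\]
Let $\Delta=\dist(\widehat u_{\alpha,s}/\sqrt2,G(\cK))$. By \eqref{eq:rays}, $\Delta^2=\frac{24}{169}\one\{s\ne\tau_\alpha\}\le\frac12$.

By homogeneity, every value of $f_\tau$ has the form $(G(h),K_2V(h))$ for some $h$. Put $x=K_2\,\dist(h,\cK)$. The Lipschitz property of $G$ and Lemma~\ref{lem:penalty} give
\[
\|z_{\alpha,s}-(G(h),K_2V(h))\|^2\ \ge\ \sigma(\Delta-x)^2+\Big(\frac1{\sqrt2}+x\Big)^2\ \ge\ \Delta^2+\frac12+(\sqrt2-2\Delta)x\ \ge\ \Delta^2+\frac12 .
\]
For the reverse inequality, recall that $\Delta$ is attained at a point $\lambda G(\gamma)$ with $\gamma$ accepted. This point has norm at most $1/\sqrt2$, so $0\le\lambda\le1$. Then $\lambda\gamma/K_1\in\cH$ is mapped by $f_\tau$ to $(\lambda G(\gamma),0)$, whose squared distance from $z_{\alpha,s}$ is $\Delta^2+\frac12$. This proves \eqref{eq:exact}.

\paragraph{Step 6: fitting the architecture.}
The map $g_\tau$ has $3\delta+8\le v_\ell$ output channels, and we pad the rest with zeros. Apart from the sawtooth chains, it is a net with two hidden layers and weights at most $\Lambda^{\cO(1)}$. Its second layer is too wide, so we spread it over the available depth.

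Let $\phi\ge0$ be the output of the first layer at one position. Split the second layer into $L-1$ groups of $\cO(p)$ units, keeping together the four units that involve any one column $T(\cdot,b)$. The output of this part is then $\sum_{e=2}^LH_e\sigma(F_e\phi)$ for matrices $F_e,H_e$ of norm at most $\Lambda^{\cO(1)}$. Let $\widetilde H_e$ stack the entrywise positive and negative parts of $H_e$. For $2\le e\le L$, let hidden layer $e$ hold the nonnegative vector
\[
\Big(\phi,\quad \eps\,\sigma(F_e\phi),\quad \eps^2\sum_{2\le e'<e}\widetilde H_{e'}\sigma(F_{e'}\phi)\Big).
\]
It is produced from the previous layer by the matrix
\[
\begin{pmatrix}I&0&0\\ \eps F_e&0&0\\ 0&\eps\widetilde H_{e-1}&I\end{pmatrix},
\]
of which only the first block column is present when $e=2$. For some $\eps\ge\Lambda^{-\cO(1)}$ independent of $\tau$, all these matrices have norm at most $1+1/L$. A final linear layer of norm at most $\Lambda^{\cO(1)}$ recovers the output.

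Run the $3\nu$ sawtooth chains alongside, continuing them by identity matrices after layer $r$. The total number of hidden channels is $\cO(p+\delta+\nu q)=\cO(p+\delta)$. This is at most $v$ once $c_0$ is small and $C_0$ is large.

Layers $2,\ldots,L$ act on each position separately and are block diagonal with respect to the chains and the rest of the net. The norm of each is the largest norm of a block. We therefore have bounds on the layerwise norms, independent of $\tau$, whose product is at most
\[
\Lambda^{\cO(1)}\,(1+1/L)^L\,q^{\cO(r)}\le(2^Bw\ell)^{C_1}
\]
for an absolute constant $C_1$.

Take $C_0\ge2C_1$, and apply \eqref{eq:choice} with $x=\min\{B^*,(\log_2D)/(2C_1)\}\ge1$. The product is then at most $D$. Rescaling the layers by fixed positive factors with product one shows that $f_\tau\in\cF(D)$. Furthermore,
\[
N=p^2LB\gtrsim W\min\{\log D,\Psi\}.
\]
Finally, $\tau$ enters only through the matrices $F_e$, and different layers use disjoint sets of columns of $T$. Hence the weights form a product set. \qed

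\subsection{Proof of Proposition~\ref{prop:minimax}}

Let $\eps=\frac13\min\{1,\sqrt{N/n}\}$. Let $P_\tau$ be the law of $z_{\alpha,s}$, where $\alpha$ is uniform on $[N]$ and $s=\tau_\alpha$ with probability $(1+\eps)/2$. By \eqref{eq:exact}, the excess risk of $f_{\tau'}$ under $P_\tau$ is $\frac{24}{169}\frac{\eps}{N}$ times the Hamming distance between $\tau$ and $\tau'$.

If $\tau$ and $\tau'$ differ in one coordinate, the relative entropy between $P_\tau^{\otimes n}$ and $P_{\tau'}^{\otimes n}$ is
\[
\frac{n\eps}{N}\log\frac{1+\eps}{1-\eps}\le\frac{3n\eps^2}{N}\le\frac13 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\tau$, any rule therefore errs on each coordinate with probability at least $1/4$. (This is Assouad's argument \cite{tsybakov}.) The expected excess risk is thus at least $\frac{6}{169}\eps$ for some $\tau$. \qed

\subsection{Counting membership patterns of projected sets}

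We use the following standard facts.
\begin{itemize}
\item[(F1)] A family of $M\ge W$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables takes at most $(8e\Delta M/W)^W$ sign vectors in $\{-,0,+\}^M$ \cite{warren,gj}.
\item[(F2)] Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. It is at most the product of the degrees of any defining equations, and it does not increase on passing to the Zariski closure of a linear projection. A proper algebraic subset of $\mathbb C^W$ of degree at most $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$ \cite{heintz}.
\item[(F3)] The critical values of a smooth map have measure zero (Sard's theorem). Almost every linear functional has only nondegenerate critical points on a given smooth submanifold of $\Reals^W$ \cite{gp}.
\end{itemize}
The next lemma adapts the critical point method \cite{warren,bpr} so that it counts only subfamilies with a common point.

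\begin{lemma}\label{lem:count}
For each $\alpha$ in a finite set $I$, let $S_\alpha\subseteq\Reals^W$ be the projection of a set
\[
\{(\theta,x)\in\Reals^W\times\Reals^r:\ q_{\alpha,1}(\theta,x)>0,\ \ldots,\ q_{\alpha,s}(\theta,x)>0\}
\]
on which $x$ is bounded. Here $s\ge r+1$, and the $q_{\alpha,j}$ are polynomials of degree at most $\Delta\ge1$. Let $K$ be the number of sets $J\subseteq I$, including the empty one, with $|J|\le W$ and $\bigcap_{\alpha\in J}S_\alpha\ne\emptyset$. Then the number of distinct sets $\{\alpha:\theta\in S_\alpha\}$, $\theta\in\Reals^W$, is at most
\[
2K(2\Delta')^{2W},\qquad\text{where}\quad \Delta'=\Big(\frac{es}{r+1}\Big)^{r+1}\Delta^{2r+1}.
\]
\end{lemma}

\begin{proof}
Choose one representative $\theta$ for each set to be counted. For small $\eta_{\alpha,j}>0$, let $C_\alpha\subseteq S_\alpha$ be the projection of $\{q_{\alpha,j}\ge\eta_{\alpha,j}\text{ for all }j\}$. It is closed because $x$ is bounded. If the $\eta_{\alpha,j}$ are small enough, each representative in $S_\alpha$ is interior to $C_\alpha$.

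\medskip\noindent\textit{The boundaries.}
We show that, for almost every choice of the $\eta_{\alpha,j}$, each $\partial C_\alpha$ lies in the zero set of a nonzero real polynomial $p_\alpha$ of degree at most $\Delta'$. Fix $\alpha$ and drop it from the notation.

Let $\theta\in\partial C$, and let $x$ satisfy the constraints at $\theta$. The origin lies in the convex hull of the gradients $\nabla_xq_j$ of the active constraints. Otherwise a small change of $x$ would make all constraints strict, and $\theta$ would be interior. By Carath\'eodory's theorem, there are $J\subseteq[s]$ with $1\le|J|\le r+1$ and multipliers $\lambda_j$ such that
\begin{align}\label{eq:fj}
q_j(\theta,x)=\eta_j\quad(j\in J),\qquad \sum_{j\in J}\lambda_j\nabla_xq_j(\theta,x)=0,\qquad \sum_{j\in J}\lambda_j=1 .
\end{align}

Consider the constructible set of complex pairs $(\theta,\eta_J)$ for which \eqref{eq:fj} has a complex solution. For fixed $\theta$, every such $\eta_J$ is a critical value of $x\mapsto(q_j(\theta,x))_{j\in J}$. By (F3) and Fubini's theorem, the set has measure zero. Being constructible, it then lies in the zero set of a nonzero polynomial $F(\theta,\eta_J)$. For almost every real $\eta_J$, the polynomial $F(\cdot,\eta_J)$ is nonzero.

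For such $\eta_J$, the complex solution set of \eqref{eq:fj} projects to a set of $\theta$ that is not Zariski dense. By (F2), this projection lies in a hypersurface of degree at most $\Delta^{2r+1}$. Multiply the equations of these hypersurfaces over the at most $(es/(r+1))^{r+1}$ sets $J$. The real or imaginary part of the product is the required $p_\alpha$.

\medskip\noindent\textit{The components.}
Add one more index $*$, with $C_*$ a closed ball containing all representatives in its interior and $p_*$ the quadratic equation of its boundary. The representatives lie in distinct bounded components $\Omega$ of the open set $\Reals^W\setminus\bigcup_\alpha\partial C_\alpha$. We count these finitely many components.

Choose $\xi\ne0$ such that $\langle\xi,\cdot\rangle$ has a unique minimizer $\theta_\Omega$ on each closure $\bar\Omega$. Almost every $\xi$ will do, since the support function of a compact set is differentiable almost everywhere. Let $I_\Omega=\{\alpha:\theta_\Omega\in\partial C_\alpha\}$, and let $N_\Omega$ be a closed ball centered at $\theta_\Omega$ that misses $\partial C_\alpha$ for all $\alpha\notin I_\Omega$. Pick $\theta_\Omega'\in\Omega\cap N_\Omega$ at which no $p_\alpha$ vanishes, so close to $\theta_\Omega$ that
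\begin{align}\label{eq:strict}
\langle\xi,\theta'_\Omega\rangle<\langle\xi,\theta\rangle\qquad\text{for all }\theta\in\bar\Omega\cap\partial N_\Omega .
\end{align}

By (F3), we can choose $0<\eps_\alpha<\min_\Omega p_\alpha(\theta'_\Omega)^2$ so that, for every set $J$ of indices, $(\eps_\alpha)_{\alpha\in J}$ is a regular value of $(p_\alpha^2)_{\alpha\in J}$. Then $M_J=\{p_\alpha^2=\eps_\alpha\text{ for }\alpha\in J\}$ is a smooth manifold, and it is empty if $|J|>W$. Perturb $\xi$, keeping it nonzero and preserving \eqref{eq:strict}, so that its critical points on every $M_J$ are nondegenerate. These points correspond to nonsingular solutions of the Lagrange system, which has $W+|J|\le2W$ equations of degree at most $2\Delta'$. By (F2), there are at most $(2\Delta')^{2W}$ of them for each $J$.

Now minimize $\langle\xi,\cdot\rangle$ over the compact set
\[
\{\theta\in\bar\Omega\cap N_\Omega:\ p_\alpha(\theta)^2\ge\eps_\alpha\text{ for all }\alpha\in I_\Omega\},
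\]
which contains $\theta'_\Omega$. A minimizer is not on $\partial N_\Omega$, by \eqref{eq:strict}. It is not on $\partial\Omega$ either, because at each point of $\partial\Omega\cap N_\Omega$ some $p_\alpha$ with $\alpha\in I_\Omega$ vanishes. So it lies in $\Omega$ and is a critical point on $M_J$, where $J\subseteq I_\Omega$ is its set of active constraints.

We have $|J|\le W$, and the sets $S_\alpha$ with $\alpha\in J\setminus\{*\}$ all contain $\theta_\Omega$. Thus at most $2K$ sets $J$ occur. Distinct components yield distinct critical points, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $g_\theta$ for the net, $e_\theta$ for its loss, and $\Psi'=\Psi+\ell\log\ell$. Suppose that $z_1,\ldots,z_n$ are shattered with thresholds $\rho_i$. After raising the thresholds slightly, we have for each $Y\subseteq[n]$ a parameter $\theta_Y$ with $e_{\theta_Y}(z_i)<\rho_i$ for $i\in Y$ and $e_{\theta_Y}(z_i)>\rho_i$ for $i\notin Y$. For $i\in Y$, choose $h_{Y,i}$ with $\|h_{Y,i}\|<1$ whose reconstruction error is less than $\rho_i$.

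Add a small bias, independent of $\theta$, to each hidden unit. Choosing the biases layer by layer, we can preserve these finitely many strict inequalities and ensure that no hidden unit has zero input at any pair $(\theta_Y,h_{Y,i})$. We keep the notation $g_\theta$ for the modified net.

\paragraph{Step 1: reduction to Lemma~\ref{lem:count}.}
An \textit{activation pattern} $\omega$ assigns a sign $+$ or $-$ to each hidden unit. Replace each ReLU by the identity or by zero according to $\omega$. The inputs of the hidden units and the output $g^\omega$ then become polynomials in $(\theta,h)$ of degree at most $\ell+1$. We say that $(\theta,h)$ \textit{realizes} $\omega$ if all these inputs have the prescribed strict signs. In that case $g^\omega(\theta,h)=g_\theta(h)$.

Let $S_{i,\omega}$ be the set of $\theta$ for which there is $(h,\lambda)\in\Reals^{k+1}$ such that $(\theta,h)$ realizes $\omega$, $\|h\|^2<1$, $\|z_i-\lambda g^\omega\|^2<\rho_i$, and
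\begin{align}\label{eq:proj}
0<\lambda<1,\qquad \lambda^2\|g^\omega\|^2<1,\qquad (1-\lambda)(1-\lambda^2\|g^\omega\|^2)<\zeta^2 .
\end{align}

The conditions \eqref{eq:proj} describe $\pi_\cZ$ up to an error $\zeta>0$. Indeed, $\|\lambda g^\omega-\pi_\cZ(g^\omega)\|$ equals $(1-\lambda)\|g^\omega\|$ if $\|g^\omega\|\le1$, and $1-\lambda\|g^\omega\|$ otherwise. In both cases it is at most each of $1-\lambda$ and $1-\lambda^2\|g^\omega\|^2$, so it is less than $\zeta$. Conversely, any $\lambda$ just below $1/\max\{1,\|g^\omega\|\}$ satisfies \eqref{eq:proj}. For small $\zeta$, therefore,
\[
\theta_Y\in\bigcup_\omega S_{i,\omega}\quad\Longleftrightarrow\quad i\in Y .
\]

Apply Lemma~\ref{lem:count} with $r=k+1$, $s=w\ell+6$ and $\Delta=2\ell+5$, repeating constraints if necessary. Since $\log\Delta'\lesssim k\log(2w\ell/k)\lesssim\Psi$, we obtain
\begin{align}\label{eq:growth}
2^n\le2\,(1+n^W\Pi)\,e^{CW\Psi}.
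\end{align}
Here $\Pi$ is the number of tuples $(\omega_1,\ldots,\omega_W)$ that are realized by pairs $(\theta,h_1),\ldots,(\theta,h_W)$ with a common $\theta$.

\paragraph{Step 2: counting the tuples.}
We first note that, for a real matrix $M$, the signs of its minors determine which strict sign vectors $Mx$ takes as $x$ varies. By Gordan's theorem, a sign vector $\varsigma$ is missed exactly when the rows satisfy $\sum_u\lambda_u\varsigma_uM_u=0$ for some nonzero $\lambda\ge0$. A solution with minimal support is a minimal linear dependence among the rows. By Cramer's rule, the supports and signs of these dependences are determined by the signs of the minors.

Fix the parts of $\omega_1,\ldots,\omega_W$ in the layers before a given hidden layer. For $j\in[W]$, the input to that layer at $h_j$ is $M_j(\theta)(h_j,1)$. The matrix $M_j$ has at most $w$ rows and $k+1$ columns, and its entries are polynomials in $\theta$ of degree at most $\ell$. It has at most $\binom{w+k+1}{k+1}$ minors, each of degree at most $(k+1)\ell$. By (F1), the minors of all $W$ matrices jointly take at most
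\[
\left(8e(k+1)\ell\binom{w+k+1}{k+1}\right)^W
\]
sign vectors.

Given one of these, the part of each $\omega_j$ in this layer belongs to a known set. That set has at most $2(ew/k)^k$ elements, which bounds the number of regions cut out by $w$ linear hyperplanes in $\Reals^{k+1}$. Each layer thus multiplies the number of tuples by at most $\exp\big(CW[k\log(2w/k)+\log\ell]\big)$. Hence $\Pi\le e^{CW\Psi'}$.

Substituting into \eqref{eq:growth} gives $n\log2\le W\log(n/W)+W\log W+CW\Psi'$. Since $W\log(n/W)\le n/e$ and $1/e<\log2$, we conclude that $n\lesssim W(\Psi'+\log W)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

An empirical risk minimizer over $\cF'$ has excess risk at most $2\,\gen(P,\cF')\le2\,\gen(P,\cF(D))$. The lower bound therefore follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:minimax}.

For the upper bound, the losses take values in $[0,4]$, so $\gen\le4$. A class of such functions with pseudo-dimension at most $N\ge1$ has expected uniform deviation at most $C\sqrt{N/n}$ \cite[Theorems 2.6.7 and 2.14.1]{vw}. The condition $\ell\le(2w/k)^k$ gives $\ell\log\ell\le\Psi$. Also $\Psi\ge\ell\log(2w)$ and $W\le3\ell w^2$, so $\log W\lesssim\Psi$. Theorem~\ref{thm:upper} now yields
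\[
\E\,\gen(P,\cF(D))\lesssim\sqrt{W\Psi/n}.
\]

For finite $D$ we also use the covering argument of \cite{lr}. Changing one layer at a time gives, for admissible weights and $h\in\cH$,
\[
\|g(h;A_{1:\ell})-g(h;\widetilde A_{1:\ell})\|\le D^{1-1/\ell}\sum_{j=1}^\ell\|A_j-\widetilde A_j\|.
\]
The projection $\pi_\cZ$ is nonexpansive, and $|e_f-e_{f'}|\le4\sup_{h\in\cH}\|f(h)-f'(h)\|$. The layers range over balls in normed spaces of total dimension $W$. By the volumetric estimate, the losses have a uniform $\eps$-net of size at most $(12\ell D/\eps)^W$ for $\eps\le4$. Dudley's entropy integral and $D\ge\ell$ give
\[
\E\,\gen(P,\cF(D))\lesssim\frac1{\sqrt n}\int_0^4\sqrt{W\log(12\ell D/\eps)}\,\mathrm d\eps\lesssim\sqrt{\frac{W\log D}{n}}.
\]
The smallest of the three upper bounds is the one claimed. \qed

\end{document}
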